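# Can large weights replace depth?

Claude

*Autonomous unpublished manuscript*

## The Accuracy Limit of Transformers for Optimal Transport

**Abstract.** Softmax attention can solve entropy-regularized optimal transport (OT) in context, with an error that decreases with depth. This guarantee concerns one choice of weights. It leaves open whether a fixed number of layers, with better weights, could make the error as small as desired. We answer this question for arbitrary real weights and exact arithmetic. For unregularized OT on the line, weights can replace depth: three attention layers of width ten sort to any accuracy. For regularized OT they cannot, as soon as there are three tokens. Every transformer with $S$ nonlinear operations has error at least $\exp(-2^{cS^6})$, however large its weights. Doubly exponential accuracy is also attainable. Hence, at a fixed prompt length and a sufficiently large fixed width, the depth needed for error $\epsilon$ is $(\log\log(1/\epsilon))^{\Theta(1)}$. With five or more tokens, a positive error remains even when layer normalization is allowed.

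## 1 Introduction

A common explanation of in-context learning is that each transformer layer performs one step of an iterative algorithm (von Oswald et al., 2023). Daneshmand (2024) extends this explanation to token alignment. Given $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb R^d$, the task is to find

$$P^*=\arg\min_{P\in\Pi_n}\sum_{ij}P_{ij}C_{ij},\qquad C_{ij}=\|y_i-x_j\|^2, \tag{1}$$

where $\Pi_n$ is the set of permutation matrices. In that work, attention layers run gradient descent on the dual of a regularized version of (1), so deeper layers approximate the regularized plan $P^*_\lambda$ more closely.

This shows that depth is one way to gain accuracy. A trained model, however, is free to use any weights. We ask: *if the architecture is fixed and the weights are chosen optimally, does any error remain, and how much?*

### 1.1 Alignment without Iteration

Sometimes no error remains. For two tokens, one layer can compute the mean $\bar y$, and a second can use the logits $2\langle y_i-\bar y,x_j\rangle/\lambda$. The resulting attention matrix is doubly stochastic and equals $P^*_\lambda$.

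Sorting is a less obvious example. A query $-e^{-Mx_i}$ and a key $e^{Mx_j}$ give the unnormalized attention weight $\exp(-e^{M(x_j-x_i)})$. As $M$ grows, this becomes the comparison $x_j<x_i$. Section 4 uses this mask to compute an optimal dual potential in one layer. A lower bound on depth must therefore account for what attention can do when its weights diverge.

### 1.2 An Observation on Three Tokens

For $y=(1,0,0)$ and $x=(\xi,0,0)$, one entry of the regularized plan is

$$[P^*_\lambda]_{12}=\frac{2}{3+\sqrt{1+8e^{2\xi/\lambda}}}.$$

This function has branch points in the complex plane, whereas a function computed by softmax layers is single-valued. That rules out exact computation. It does not rule out approximation, since closeness on a real interval gives no control near a complex branch point when the weights are unbounded. Our main result turns the branch point into an explicit error bound.

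### 1.3 Contributions

**Contribution (1): An error floor for all weights.** For $n\ge3$ and $\lambda>0$, a transformer with $S$ nonlinear operations has error at least $\exp(-2^{cS^6})$. The bound allows any weights, masks and positional encodings. To our knowledge, it is the first weight-independent lower bound for approximating a Sinkhorn plan on a fixed number of tokens.

**Contribution (2): The scale of the floor.** Depth $L$ achieves error $O(\exp(-2^{cL}))$ for fixed $n$. This determines the necessary depth up to a polynomial. We also show that layer normalization does not remove the floor when $n\ge5$.

**Contribution (3): The role of regularization.** On the line, one three-layer architecture approximates $P^*$ arbitrarily well on separated points, for every length. There, it is the regularizer that makes accuracy cost additional layers.

## 2 Background

### 2.1 Entropy regularization

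The plan $P^*_\lambda$ minimizes $\sum_{ij}(P_{ij}C_{ij}+\lambda P_{ij}\log P_{ij})$ over doubly stochastic matrices. It is the only doubly stochastic matrix obtained by scaling the rows and columns of $(e^{-C_{ij}/\lambda})$ (Sinkhorn, 1967; Cuturi, 2013). Its entries are algebraic functions of the entries of that matrix. Nathanson (2019) and Rowland and Wu (2024) study these functions.

We use the following inputs, placed on the first coordinate axis:

$$y=(1,0,\dots,0),\qquad x=(\lambda t/2,0,\dots,0),\qquad 0\le t\le T:=\min(1,2/\lambda). \tag{2}$$

By uniqueness, rows $2,\dots,n$ of $P=P^*_\lambda$ coincide, as do columns $2,\dots,n$. Write $g=P_{12}$. Then $P_{21}=g$, $P_{11}=1-(n-1)g$ and $P_{22}=(1-g)/(n-1)$. Scaling preserves the ratio $P_{11}P_{22}/(P_{12}P_{21})=e^t$. Therefore

$$1-ng+(n-1)g^2=(n-1)e^tg^2, \tag{3}$$

and

$$g(t)=\frac{2}{n+w(t)},\qquad w(t)=\sqrt{(n-2)^2+4(n-1)e^t}. \tag{4}$$

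### 2.2 Softmax self-attention

An attention head maps tokens $z_1,\dots,z_m$ to $\sum_jA_{ij}Vz_j$. Row $i$ of $A$ is the softmax of the logits $\langle Qz_i,Kz_j\rangle$.

Earlier work on attention and OT gives constructions. Sander et al. (2022) build Sinkhorn's iteration into the layer, Daneshmand (2024) uses standard layers, and Cole et al. (2026) construct transport maps for parametric families. Universality theorems (Furuya et al., 2024) give arbitrary accuracy by enlarging the network.

The usual lower-bound methods do not apply to (4). Counting linear pieces requires piecewise linear networks (Yarotsky, 2017). VC-dimension bounds allow real weights (Karpinski and Macintyre, 1997; Dooley et al., 2026), but need a rich family of targets. Counting zeros needs an oscillating target (Yarotsky, 2021). Our target is a single monotone analytic function.

Two results are closer to ours. Bshouty et al. (1997) prove that approximating a square root takes $\Omega(\log\log(1/\epsilon))$ steps in an arithmetic model without exponentials. Yarotsky (2023) restricts the pointwise limits of fixed-size networks with one layer of transcendental activations. We allow nested exponentials and unrestricted constants, and obtain an explicit bound.

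### 2.3 The prompt

Token $i$ contains $x_i$, $y_i$, optionally their squared norms, and constants that may depend on $i$. Further constant tokens may be added, for a total of $m$ tokens. This includes the engineered prompt of Daneshmand (2024) and any absolute positional encoding.

### 2.4 Transformer

A transformer has $L$ residual layers with $H$ heads each. Feedforward blocks are optional. The width $W$ bounds the token dimension and all hidden dimensions.

For lower bounds we use a more general model. A *circuit* is a sequence of gates, each applied to affine functions of the inputs and earlier gates. A gate is a product of two numbers, a ReLU, or a softmax. The output is one more affine function. The *weights* are the coefficients of these affine functions and may be any real numbers. The *size* $S$ counts products, ReLUs and softmax logits.

A transformer with ReLU, sigmoid, tanh, SiLU or gated feedforward blocks is a circuit of size

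$$S=O(LHWm^2). \tag{5}$$

Masks only delete logits. Layer normalization is treated separately in Theorem 3.3.

For a fixed architecture, let $A^{(L)}$ be the $n\times n$ data block of a designated attention matrix in the last layer. We study

$$\mathcal E=\inf_{\text{weights}}\ \sup_{x_i,y_i\in[0,1]^d}\ \max_{ij}\big|A^{(L)}_{ij}-[P^*_\lambda]_{ij}\big|.$$

### 2.5 Notations

| Symbol | Definition |
|---|---|
| $n,\ d,\ \lambda$ | Number of points, dimension, regularization |
| $L,\ H,\ W,\ m$ | Depth, heads, width, number of tokens |
| $S$ | Circuit size |
| $g(t)$ | The entry (4) of $P^*_\lambda$ |
| $F(t)$ | Output of a circuit on the inputs (2) |
| $\mathcal E$ | Infimum of the worst-case error over all weights |

## 3 The Accuracy Limit of Softmax Attention for OT

How small can $\mathcal E$ be? The first theorem bounds it using only the size of the architecture.

> **Theorem 3.1 (Error floor).** Let $n\ge3$ and $\lambda>0$. There is a constant $c=c(n,\lambda)$ such that every circuit of size at most $S$, where $S\ge2$, satisfies
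> $$\int_0^T|F(t)-g(t)|\,dt\ \ge\ \exp\big(-2^{cS^6}\big).$$
> In particular, $\mathcal E\ge\exp(-2^{cS^6})$ with $S$ as in (5).

The bound also holds when the answer is read from the residual stream. It makes no assumption that the layers implement an iteration. Its proof is in Appendix B.

The floor is very small, and the next theorem shows that it has to be.

> **Theorem 3.2 (Doubly exponential accuracy).** Fix $n\ge2$, $d$ and $\lambda>0$. There are $W,c,c'>0$ such that one-head, attention-only transformers of width $W$, with one-hot positions in the prompt, satisfy
> $$\mathcal E\le c'\exp(-2^{cL})\qquad\text{for all }L.$$

The construction implements a division-free Newton method (Ulm, 1967). Now fix $n\ge3$, $d$, $\lambda$, the number of heads, and a sufficiently large width, and allow one-hot positions. By the two theorems, the least depth $L(\epsilon)$ that achieves error $\epsilon$ satisfies

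$$\Omega\big((\log\log\tfrac1\epsilon)^{1/6}\big)\ \le\ L(\epsilon)\ \le\ O\big(\log\log\tfrac1\epsilon\big).$$

Depth must therefore grow with accuracy. At a fixed length, it can grow much more slowly than the $O(\epsilon^{-2})$ of Daneshmand (2024) or the $O(\log(1/\epsilon))$ of Sinkhorn's iteration.

Theorem 3.1 rests on a square root, and layer normalization supplies square roots. The obstruction persists with a few more tokens.

> **Theorem 3.3 (Layer normalization).** Let $n\ge5$ and $\lambda>0$. Allow also division, exponential and square-root gates, with weights for which the circuit is defined on all inputs. Then $\mathcal E>0$ for every fixed architecture.

The proof shows that a limit of such circuits is locally given by a formula in arithmetic operations, exponentials and square roots. The plan requires solving an equation whose Galois group is not solvable.

## 4 Sorting in Three Layers

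For unregularized OT on the line, there is no such floor. Call a list *$\delta$-separated* if its entries differ pairwise by at least $\delta$. Write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted list, and let $s_i=\#\{k:y_k\le y_i\}$.

> **Theorem 4.1 (Sorting).** For every $\delta\in(0,1)$ there is an attention-only transformer with three layers, four heads and width ten with the following property. For all $n$, all $x\in[0,1]^n$ and all $\delta$-separated $y\in[0,1]^n$,
> $$\sum_{j:\,|x_j-x_{(s_i)}|<\delta}A^{(3)}_{ij}\ \ge\ 1-\delta\qquad\text{for every }i.$$
> If $x$ is also $\delta$-separated, then $\max_{ij}|A^{(3)}_{ij}-P^*_{ij}|\le\delta$.

With $y_i=i/n$, one set of weights sorts every list of length at most $1/\delta$, including lists with ties. Greater length or accuracy requires changing only the weights, which have magnitude $e^{O(M)}$ for a parameter $M=M(\delta)$.

Sorting by counting comparisons is familiar from RASP (Weiss et al., 2021), where the comparison mask is a primitive. Theorem 4.1 realizes that mask for real inputs at constant width. It also produces the whole alignment in one pass, unlike the autoregressive sorters studied by Gatmiry et al. (2026).

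## 5 Discussions

We asked whether the accuracy gained from depth could be gained from weights instead. It can for sorting, and it cannot for the regularized plan. The floor lies far below machine precision, so the result concerns what an architecture can express. It does not explain the errors of trained models. Four questions remain.

*The exponent.* We do not close the gap between the exponents $1/6$ and $1$. We expect the upper bound to be the right order.

*Uniformity in length.* The width and constants in Theorem 3.2 depend on $n$. The best rate for one transformer serving all lengths may be slower.

*Normalization.* Theorem 3.3 gives no explicit bound and does not cover $n=3,4$.

*Higher dimensions.* We do not know whether one architecture with unrestricted weights can approximate $P^*$ for all $n$ when $d\ge2$.

# Appendix

## A The Sorting Transformer

The prompt has columns $x,y,\alpha,\beta$ and six zero columns named $x^+,x^-,y^+,y^-,\phi,r$. Data token $i$ begins with $(x_i,y_i,1,0)$. One blank token, with index $0$, begins with $(0,0,0,1)$. The heads are as follows.

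| Layer | Logit from query $i$ to key $j$ | Value of token $j$ | Added to |
|---|---|---|---|
| 1, for $u\in\{x,y\}$ and both signs | $M(\pm u_i-2\alpha_i-8\beta_i)\alpha_j$ | $\alpha_j$ | $u^\pm$ |
| 2 | $-e^{4M}x_i^-x_j^+-M\alpha_i\alpha_j+(x_i\alpha_j-\alpha_ix_j)/M$ | $Me^M\alpha_j$ | $\phi$ |
| 2 | $-e^{4M}x_i^-x_j^+-M\alpha_i\alpha_j$ | $-Me^M\alpha_j$ | $\phi$ |
| 2 | $-e^{4M-M\delta/2}y_i^-y_j^+-M\alpha_i\alpha_j$ | $e^M\alpha_j$ | $r$ |
| 3 | $M(r_i-\alpha_i/2)x_j-M\alpha_i\phi_j-M^2\alpha_i\beta_j$ | | |

Layer 2 uses a known device: one dominant logit makes the softmax denominator almost constant (see Giannou et al., 2023).

**Proof of Theorem 4.1.** Fix $\delta$, so that $n\le1+1/\delta$. All estimates are uniform in the inputs as $M\to\infty$.

After layer 1, data tokens have $u_i^\pm=(1+o(1))ne^{M(\pm u_i-2)}$, and the blank has $0<u_0^\pm\le ne^{-8M}$.

Consider a data query in layer 2. Its logit on the blank is $O(e^{-6M})$, and its other logits are at most $-M+1/M$. Each denominator is therefore $1+O(e^{-M})$. For data tokens $i,j$, put

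$$\kappa_{ij}=\exp(-e^{4M}x_i^-x_j^+)=\exp\big(-(1+o(1))n^2e^{M(x_j-x_i)}\big).$$

Separating the cases $|x_i-x_j|\le M^{-1/2}$ and $|x_i-x_j|>M^{-1/2}$ gives

$$\phi_i=M\sum_j\kappa_{ij}\big(e^{(x_i-x_j)/M}-1\big)+O(Me^{-M})=\sum_j(x_i-x_j)_++o(1).$$

The third head compares $y_j$ with $y_i+\delta/2$, so $r_i=s_i+o(1)$. For the blank query the first two heads cancel, so $\phi_0=0$.

In layer 3, the blank receives logit $-M^2$. Data token $j$ receives $M(\Lambda_i(x_j)+o(1))$, where

$$\Lambda_i(\xi)=(s_i-\tfrac12)\xi-\sum_k(\xi-x_k)_+.$$

The slope of $\Lambda_i$ is at least $1/2$ to the left of $x_{(s_i)}$ and at most $-1/2$ to its right. Every token with $|x_j-x_{(s_i)}|\ge\delta$ thus has a logit at least $M(\delta/2-o(1))$ below the maximum. Taking $M$ large proves the first claim. The second follows because $P^*$ matches points of equal rank. ∎

## B Proof of Theorem 3.1

**Challenge.** The weights range over a noncompact set. As they diverge, exponentials can vary on many scales and cancel to high order. A qualitative description of the limits would not give an explicit error bound.

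**Proof sketch.**

1. A small error forces many derivatives of $F-g$ to be small at one point.
2. Those derivatives are polynomials in suitable parameters. The infimum of their sum of squares is therefore zero or at least an explicit number.
3. The infimum is not zero. Along a diverging family of weights, we delete the fastest exponentials while retaining a fixed fraction of the matching derivatives. Eventually this produces a single-valued solution of (3), which is impossible.

Implicit constants may depend on $n$ and $\lambda$.

**Preliminaries.** Call a circuit *smooth* if it has no ReLU. Move a chosen base point to $t=0$ and subtract from each gate its value there. After absorbing linear terms into later weights, a smooth circuit takes a *centered form*. Each gate is either a product of two linear forms in $t$ and earlier gates, or has coordinates

$$\frac{\mu_je^{a_j}}{\sum_l\mu_le^{a_l}}-\mu_j. \tag{6}$$

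Here the logits $a_j$ are such linear forms and $\mu$ is a probability vector. The output is affine. The weights $\theta$, including the vectors $\mu$, number $O(S^2)$.

Softmax coordinates satisfy $\sigma_j'=\sigma_j(a_j'-\sum_l\sigma_la_l')$. By induction, the derivative of each gate is an integer polynomial in $t$, the gates and $\theta$. Its degree is at most $3S$, and the absolute values of its coefficients sum to $S^{O(S)}$. Hence $F^{(k)}$ is such a polynomial of degree $O((k+1)S)$, with coefficients of bit length $((k+1)S)^{O(1)}$. Similarly, with $z=1/w$,

$$w'=\tfrac12\big(w-(n-2)^2z\big),\qquad z'=-z^2w',\qquad g'=-\tfrac12g^2w'.$$

Thus $4^kg^{(k)}$ is an integer polynomial in $g,w,z$ obeying the same bounds.

**Proposition B.1 (Zero counts).** There is an integer $Z=2^{O(S^2\log S)}$ such that the following hold for all smooth circuits of size at most $S+4$.

(i) A polynomial of degree at most $E\ge1$ in $t$, the gates and $g,w,z$ has at most $ZE^{O(S)}$ simple real zeros as a function of $t$.

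(ii) Suppose a centered circuit is holomorphic near the disc $|t|\le r$, and its logits have modulus less than $1$ there. Let $p$ be a polynomial of degree at most $M\ge1$. If $F-p$ has no zero on $|t|=r$, then it has at most $ZM$ zeros in the disc, counted with multiplicity.

We apply (ii) repeatedly, so its linear dependence on $M$ is essential.

An *arc* is a centered circuit whose weights are convergent real Laurent series in $\eta$, such that each $\mu$ is a probability vector for small $\eta>0$.

**Lemma B.2 (Limits have bounded contact).** Let $N=(Z+1)^{S+1}$ and $t_*\in\mathbb R$. No arc of size at most $S$ satisfies $F^{(k)}(0)\to g^{(k)}(t_*)$ as $\eta\to0^+$ for all $k<N$.

These statements are proved in Appendices F and E, respectively.

**Removing ReLUs.** Suppose $\int_0^T|F-g|\le\epsilon$, with $\epsilon>0$. The argument of the first ReLU is computed by a smooth circuit. It has at most $Z$ sign changes, by Proposition B.1(i) applied at a small regular value. Restrict to the longest interval without a sign change, where this ReLU is linear, and repeat. We obtain an interval $I$ of length $\ell\ge T(Z+1)^{-S}$ on which $F$ is computed by a smooth circuit of size at most $S$.

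**From values to derivatives.** Put $\Delta=F-g$. By Sard's theorem and Proposition B.1(i), each $\Delta^{(k)}$ with $k<N$ takes almost every value at most $K=2^{O(S^4\log S)}$ times on $I$. Define

$$\epsilon_k=\frac{4\epsilon}{\ell}\Big(\frac{4KN}{\ell}\Big)^k.$$

The subset of $I$ where $|\Delta|>\epsilon_0$ has measure at most $\ell/4$. Changing variables gives

$$\int_{I\cap\{|\Delta^{(k)}|\le\epsilon_k\}}|\Delta^{(k+1)}|\le2K\epsilon_k.$$

So the set where $|\Delta^{(k)}|\le\epsilon_k$ but $|\Delta^{(k+1)}|>\epsilon_{k+1}$ has measure at most $\ell/(2N)$. The exceptional sets have total measure at most $3\ell/4$. At a point $t_0\in I$ outside them,

$$\sum_{k<N}\Delta^{(k)}(t_0)^2\le\epsilon^2\exp\big(NS^{O(1)}\big). \tag{7}$$

**An algebraic gap.** Center the circuit at $t_0$. The left side of (7) is a value of the polynomial

$$\Psi(\theta,g,w,z)=\sum_{k<N}\big(F^{(k)}(0)-g^{(k)}\big)^2.$$

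Let $\theta$ range over all centered weights for this sequence of gates. Let the other variables satisfy $n\le w\le2n$, $wz=1$ and $g(n+w)=2$. This semialgebraic set contains our point, since $n\le w(t_0)\le 2n$. Let $\psi$ be the infimum of $\Psi$ on it.

Suppose $\psi=0$. Semialgebraic choice gives a semialgebraic path on which $\Psi\to0$. Its coordinates have convergent Puiseux expansions, which become Laurent series after reparametrization. The bounded coordinate $w$ converges to $w(t_*)$ for some $t_*\ge0$. This contradicts Lemma B.2, so $\psi>0$.

We now use effective quantifier elimination (Basu et al., 2006, Theorem 14.16). Consider an existential formula with $k$ quantified variables and one free variable, whose integer polynomials have degree at most $D\ge2$ and coefficient bit length at most $b$. It is equivalent to a quantifier-free formula with coefficients of bit length $bD^{O(k)}$.

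Apply this to the statement that $\Psi\le e$ somewhere on our set, with free variable $e$, after clearing denominators. Here $k=O(S^2)$, $D=O(NS)$ and $b=(NS)^{O(1)}$. The number $\psi$ is a boundary point of the set so defined. It is therefore a positive root of a nonzero integer polynomial with coefficients of bit length $2^{O(S^5\log S)}$. Cauchy's root bound gives

$$\psi\ge\exp\big(-2^{O(S^5\log S)}\big).$$

Since $N=2^{O(S^3\log S)}$, comparison with (7) yields $\epsilon\ge\exp(-2^{cS^6})$. ∎

## C Proof of Theorem 3.2

**The iteration.** Let $A(v)$ be the row-wise softmax of $2\langle y_i,x_j\rangle/\lambda+v_j$. Define

$$G(v)=A(v)^\top\mathbf 1-\mathbf 1+\mathbf 1\mathbf 1^\top v,\qquad J(v)=\operatorname{diag}(A^\top\mathbf 1)-A^\top A+\mathbf 1\mathbf 1^\top .$$

The matrix $J$ is the Jacobian of $G$. It is positive definite, because $u^\top Ju$ is $(\mathbf 1^\top u)^2$ plus the sum of the variances of $u$ under the rows of $A$. By Sinkhorn's theorem, $G$ has a zero $v^*$ with $A(v^*)=P^*_\lambda$. This zero is unique and depends smoothly on the inputs. Put $B^*=J(v^*)^{-1}$.

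Ulm's iteration is

$$v^+=v-BG(v),\qquad B^+=2B-BJ(v^+)B.$$

Let $e=\|v-v^*\|+\|B-B^*\|$. Taylor's theorem gives $v^+-v^*=O(e^2)$. With $J=J(v^+)$, we also have

$$B^+-J^{-1}=-(B-J^{-1})J(B-J^{-1}).$$

Hence $e^+\le\kappa e^2$ for $e\le1$, where $\kappa\ge1$ is uniform on the compact input set. By the Weierstrass theorem, fixed polynomials in the inputs give an initial pair with $e\le1/(2\kappa)$. After $k$ steps, $e\le2^{-2^k}$. The initialization and each step use a bounded number of operations and registers.

**Implementation by attention.** With one-hot positions, each of the following is a locally uniform limit of one-head layers.

- *Copying.* Every token attends to a specified position. This gives all tokens a copy of the inputs.
- *Affine updates.* Every token attends to itself. With the residual connection, this can also erase a register.
- *Softmax of up to $n$ registers.* The query holds the registers, the keys and values are positions, and unused positions receive very negative logits.

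For the logistic function $\sigma$,

$$a^2=\lim_{h\to0}\frac{\sigma(1+ha)+\sigma(1-ha)-2\sigma(1)}{h^2\sigma''(1)},$$

and squares give products. Thus $k$ steps can be simulated to any accuracy by $O(k+1)$ layers of bounded width. A last layer uses the logits $2\langle y_i,x_j\rangle/\lambda+v_j$, pairing the registers $v$ in the query with the position in the key. Its error is $O(2^{-2^k})$, which proves the theorem. ∎

## D Proof of Theorem 3.3

**The equation of the plan.** Take $y=(1,0,\dots,0)$ and $x\in(0,1)^n$ on the first axis, and put $q_j=e^{2x_j/\lambda}$. Rows $2,\dots,n$ of $P=P^*_\lambda$ coincide. Hence $P_{1j}=q_j/(\omega+q_j)$ for some $\omega>0$. The condition $\sum_jP_{1j}=1$ determines $\omega$ as a symmetric analytic function of $q$. Clearing denominators gives

$$\omega^n=\sum_{k=2}^n(k-1)e_k(q)\,\omega^{n-k}, \tag{8}$$

where the $e_k$ are the elementary symmetric polynomials.

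Over $\mathbb C(e_1,\dots,e_n)$, equation (8) is the general equation whose roots sum to zero. Its Galois group is $\mathfrak S_n$. Since $\mathbb C(q)/\mathbb C(e)$ is Galois, its group over $\mathbb C(q)$ is normal in $\mathfrak S_n$. This group is nontrivial: otherwise $\omega$ would be a symmetric rational function of $q$, contradicting irreducibility over $\mathbb C(e)$. As $n\ge5$, it contains the alternating group $\mathfrak A_n$.

**Limits are given by formulas.** We use the field $\mathbb T$ of logarithmic-exponential series (van den Dries et al., 1997; Aschenbrenner et al., 2017, Appendix A). It has the following properties.

- It is an elementary extension of $(\mathbb R,+,\cdot,<,\exp)$.
- Its elements are formal series with real coefficients and countable support.
- If $f$ has constant coefficient $c$ and infinitesimal part $\varepsilon$, then $\exp f=\mathfrak m\,e^c\sum_k\varepsilon^k/k!$ for a monomial $\mathfrak m$.

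Let $\Bbbk\subset\mathbb R$ be a field closed under exponentials and positive square roots. Series with coefficients in $\Bbbk$ are closed under all our gates, by the last property and the geometric and binomial series.

Suppose $\mathcal E=0$. The assertion that every positive error is achieved by some weights is first-order, so it holds in $\mathbb T$. Choose weights $\theta$ in $\mathbb T$ with infinitesimal error. For each real $x$, the number $P_{11}(x)$ is then the constant coefficient of the output. It belongs to the smallest field $\Bbbk$ as above containing $x$ and the countably many coefficients of $\theta$.

Thus $P_{11}(x)$ is the value at $x$ of one of countably many formulas built from arithmetic operations, exponentials and square roots of positive numbers. Each formula is analytic on its open domain. One of them agrees with $P_{11}$ on a set of positive measure, and hence on an open set. There, $\omega=q_1(1-P_{11})/P_{11}$ is also given by such a formula.

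**No formula exists.** This step is the classical argument of Liouville (see Ritt, 1948). The formula places $\omega$ in a tower of fields of meromorphic germs. The tower starts at $\mathbb C(x,q)$, which is purely transcendental over $\mathbb C(q)$. Each step adjoins a square root or an exponential, and each field is closed under partial derivatives.

Suppose $\xi=e^f$ is algebraic over the preceding field, with minimal polynomial $\xi^k+\dots+a_0$. Differentiating and using minimality gives $\partial a_0=ka_0\,\partial f$ for every partial derivative $\partial$. So $\xi^k/a_0$ is constant.

Each step is therefore purely transcendental or cyclic. The first kind preserves the Galois group of (8). The second replaces it by a normal subgroup with cyclic quotient, which still contains the perfect group $\mathfrak A_n$. Equation (8) thus remains irreducible in a field containing its root $\omega$, a contradiction. ∎

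## E Proof of Lemma B.2

For a function $R$ computed by an arc, write $R=\sum_kR_k(\eta)t^k$. Let $\operatorname{val}$ denote the order in $\eta$, with $\operatorname{val}0=\infty$, and define

$$\operatorname{val}_\rho R=\inf_k\,(\operatorname{val}R_k+k\rho).$$

This is the order in $\eta$ after substituting $t=\eta^\rho\tau$. For rational $\rho$, replacing $\eta$ by a power of a new parameter lets us treat $\rho$ as an integer.

**The critical scale.** Call a rational $\rho\ge0$ *admissible* if $\operatorname{val}_\rho a\ge0$ for every logit $a$. Let $\mathcal O$ be the ring of convergent power series in $(\eta,\tau)$.

At an admissible scale, all gates lie in $\mathcal O[\eta^{-1}]$. Indeed, by induction each logit lies in $\mathcal O$ and vanishes at $\tau=0$. The $\mu_j$ are bounded, so they have no poles in $\eta$. The denominator in (6) therefore lies in $\mathcal O$ and equals $1$ at $\tau=0$, so it is a unit.

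List the logits as $a_1,a_2,\dots$ in circuit order. Set $\rho_0=0$ and

$$\rho_j=\max\Big(\rho_{j-1},\ \sup_{k\ge1}\frac{-\operatorname{val}(a_j)_k}{k}\Big).$$

If $\rho_{j-1}$ is rational, the preceding paragraph applies to the gates feeding $a_j$. It bounds the $k$th term of the supremum by $\rho_{j-1}+O(1/k)$. Thus either $\rho_j=\rho_{j-1}$, or the supremum is attained and rational.

The final value $\rho$ is admissible. If $\rho>0$, then some logit has $\operatorname{val}_\rho a=0$. We work at this scale.

**Early coefficients determine the order.** Let $F$ be the output of an arc of size at most $S+4$ for which $\rho$ is admissible. Let $p$ be a polynomial in $t$ of degree at most $M\ge1$, with convergent Laurent coefficients. If $R=F-p\ne0$, then

$$\operatorname{val}_\rho R=\operatorname{val}R_k+k\rho\quad\text{for some }k\le ZM. \tag{9}$$

To see this, write $R=\eta^\nu(\bar R(\tau)+O(\eta))$ with $\bar R\ne0$. The least index $k$ attaining the infimum is the order of $\bar R$ at $0$. Choose a small closed disc in $\tau$ on which $\bar R$ has no zero other than $0$ and, for small $\eta$, all logits have modulus less than $1$. By Rouché's theorem, $R$ has $k$ zeros inside and none on the boundary for small real $\eta>0$. Proposition B.1(ii) gives (9).

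**The coefficients in $\eta$.** Let $\bar a_j(\tau)$ be the value of $a_j$ at $\eta=0$. Choose greedily, in circuit order, a basis $\bar a_{i_1},\dots,\bar a_{i_s}$ of the rational span of these functions. Then

$$\bar a_j=\sum_{l:\,i_l\le j}r_{jl}\,\bar a_{i_l},\qquad r_{jl}\in\mathbb Q.$$

Let $b$ be a common denominator of the $r_{jl}$, and put $X_l=\exp(\bar a_{i_l}/b)$. Let $\mathcal A_l$ be the ring of germs

$$U(\tau,X_1,\dots,X_l)/V(X_1,\dots,X_l),$$

where $U,V$ are real polynomials and $V(1,\dots,1)\ne0$. Write $\mathcal A=\mathcal A_s$.

Every gate lies in the Laurent series ring $\mathcal A((\eta))$, and $a_{i_l}\in\mathcal A_{l-1}[[\eta]]$. This follows by induction on the gates. We have $e^{a_j}=e^{\bar a_j}\exp(a_j-\bar a_j)$, where the first factor is a Laurent monomial in the $X_l$ with $i_l\le j$, and the second expands in powers of $\eta$. At $\eta=0$, the denominator in (6) is a Laurent polynomial in $X$ with value $1$ at $X=(1,\dots,1)$. It is therefore invertible.

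Ax (1971) proves that if $f_1,\dots,f_s\in\tau\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\tau,f_1,\dots,f_s,e^{f_1},\dots,e^{f_s})$ has transcendence degree at least $s$ over $\mathbb C(\tau)$. Take $f_l=\bar a_{i_l}/b$, which lies in $\mathbb R(\tau,X)$. It follows that $\tau,X_1,\dots,X_s$ are algebraically independent.

**Deleting logits.** By this independence, we may substitute any $\chi_l\in1+\eta\,\mathbb R[\tau][[\eta]]$ for $X_l$. This defines a ring homomorphism

$$\pi:\mathcal A((\eta))\to\mathbb R[\tau]((\eta)).$$

It fixes $\mathbb R[\tau]((\eta))$, never lowers the order in $\eta$, and commutes with the exponential of a series of positive order.

We have $e^{a_{i_l}/b}=X_lY_l$ with $Y_l\in1+\eta\mathcal A_{l-1}[[\eta]]$. Choose successively $\chi_l=\pi(Y_l)^{-1}$, so that $\pi(e^{a_{i_l}/b})=1$. Define

$$\tilde a_j=a_j-\sum_lr_{jl}\,a_{i_l}. \tag{10}$$

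This series has positive order. Since $e^{a_j}=e^{\tilde a_j}\prod_l(e^{a_{i_l}/b})^{br_{jl}}$, we obtain $\pi(e^{a_j})=\exp\pi(\tilde a_j)$.

Form a new arc by replacing each linear form $a_j$ with the linear form (10), keeping all other weights. This respects the order of the gates because $i_l\le j$. By induction, the gates of the new arc are the images under $\pi$ of the old gates. Its output is therefore $\tilde F=\pi(F)$, and for every polynomial $p$ as above,

$$\operatorname{val}_\rho(\tilde F-p)\ge\operatorname{val}_\rho(F-p). \tag{11}$$

The size is unchanged. The forms $a_{i_l}$ have become zero, and forms that were zero remain zero. If $\rho>0$, then $s\ge1$, so the number of nonzero logit forms has decreased.

**Induction statement.** Say that an arc has *contact* $N$ if $F_k(\eta)\to g^{(k)}(t_*)/k!$ for all $k<N$. We prove by induction on $j$ that no arc of size at most $S$ with at most $j$ nonzero logit forms has contact $(Z+1)^{j+1}$. The lemma is the case $j=S$.

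**Induction proof.** Suppose such an arc has contact $N=(Z+1)^{j+1}$. In particular, $\operatorname{val}F_k\ge0$ for $k<N$.

*Case $\rho>0$.* Here $j\ge1$. Let $M=(Z+1)^j$ and $p=\sum_{k<M}F_kt^k$. If $F\ne p$, the index in (9) satisfies $M\le k\le ZM<N$. In either case, $\operatorname{val}_\rho(F-p)\ge M\rho$. By (11),

$$\operatorname{val}(\tilde F_k-F_k)\ge(M-k)\rho>0\qquad(k<M).$$

The new arc has contact $M$ and at most $j-1$ nonzero logit forms. This contradicts the induction hypothesis.

*Case $\rho=0$.* This includes the base case $j=0$. Since $N>Z$, equation (9) with $p=0$ gives $\operatorname{val}_0F\ge0$. So $\bar F=F|_{\eta=0}$ belongs to $\mathcal A$, and $\bar F(0)=g(t_*)\ne0$.

Put $\sigma=e^{t_*+t}/(1+e^{t_*+t})$ and

$$G=(n-1)\sigma F^2-(1-\sigma)\big(1-nF+(n-1)F^2\big).$$

Two more logits and two more products compute $G$, and the scale $0$ remains admissible. By (3), $G_k\to0$ for $k<N$. Equation (9) then gives $G=0$ or $\operatorname{val}_0G>0$. Setting $\eta=0$ and rearranging yields

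$$(2/\bar F-n)^2=(n-2)^2+4(n-1)e^{t_*+t}. \tag{12}$$

The germ $2/\bar F-n$ is built from $t$ by arithmetic operations and exponentials. Every such germ extends holomorphically to the complement of a closed countable subset of $\mathbb C$. Indeed, this complement is connected, and a division removes only a discrete subset of it. Identity (12) holds on the whole complement.

For $n\ge3$, the right side of (12) has a simple complex zero. Choose a small circle around it that avoids the countable set. Along this circle the right side has winding number $1$. The left side is a square, so its winding number is even. This is a contradiction. ∎

## F Proof of Proposition B.1

We follow Khovanskii (1991), keeping separate track of the degree in one variable. Gabrielov (1995) gives related bounds for multiplicities.

**A bound for systems.** Consider $D$ equations in real unknowns $(s,u)\in\mathbb R\times\mathbb R^{D-1}$. Suppose $j$ of them have the form

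$$u_be^{-u_a}=c\qquad\text{or}\qquad u_b-2\arctan u_a=c.$$

Suppose the others are polynomial, of degree at most $M\ge2$ in $s$ and total degree at most $E\ge2$ in $u$. Let $\nu_j(M,E)$ be the supremum of the number of nondegenerate solutions. We claim that

$$\nu_j(M,E)\le2^jD^{jD+1}ME^{D-1}. \tag{13}$$

For $j=0$, this is Bézout's theorem on $\mathbb P^1\times\mathbb P^{D-1}$.

For $j\ge1$, fix finitely many nondegenerate solutions and one transcendental equation $f=c$. These solutions persist under small changes of the right sides. By Sard's theorem, we may assume that all solutions are nondegenerate and that the other $D-1$ equations have independent gradients along their solution curve $\Gamma$.

Take a sphere transverse to $\Gamma$ that encloses the chosen solutions. Inside it, $\Gamma$ consists of finitely many circles and segments. Replacing $f=c$ by the equation of the sphere shows that there are at most $\nu_{j-1}(M,E)$ segments.

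The Jacobian determinant of the system is the derivative of $f$ along a nonvanishing tangent field of $\Gamma$. Multiply each transcendental row by $e^{u_a}$ or $1+u_a^2$, respectively. This gives a polynomial $J$ of the same sign, with degrees at most $DM$ and $DE$.

The sign of $J$ alternates at consecutive solutions along $\Gamma$. For a small regular value $c'$ of $J|_\Gamma$, there is therefore a nondegenerate solution of $J=c'$ on $\Gamma$ between any two consecutive solutions. Hence

$$\nu_j(M,E)\le\nu_{j-1}(M,E)+\nu_{j-1}(DM,DE),$$

which proves (13).

**Part (i).** Introduce unknowns for $t=s$, the gates, the logits, their exponentials, $e^t$, and $w,z,g$. There are $O(S)$ unknowns. Each is determined locally from earlier ones by an exponential equation or a polynomial equation of degree at most two, with nonzero derivative in the new unknown. Add the given polynomial as the last equation. Its simple zeros yield distinct nondegenerate solutions, so (13) gives the bound.

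**Part (ii).** Suppose $F-p$ has $k$ zeros in the disc. Its winding number on the boundary is then $k$. For almost every angle $\vartheta$, the function $\operatorname{Im}(e^{-i\vartheta}(F-p))$ has at least $k$ simple zeros on the circle, none at $t=-r$.

Parametrize the circle by $t(1-is)=r(1+is)$ with $s\in\mathbb R$. Introduce the real and imaginary parts of $t$, of every gate, and of every logit. For each logit $a$, introduce real unknowns $u,b$ and a complex unknown $\xi=e^a$ through

$$ue^{-\operatorname{Re}a}=1,\qquad\operatorname{Im}a-2\arctan b=0,\qquad\xi(1-ib)=u(1+ib).$$

Since $|a|<1$, these equations are solvable and every denominator in (6) has positive real part. Clearing denominators gives gate equations of degree at most two. Altogether there are $O(S)$ real unknowns. The Jacobian in the unknowns other than $s$ is block triangular and invertible.

The last equation is

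$$\operatorname{Im}\Big[e^{-i\vartheta}(1+s^2)^M\Big(F-p\big(r\tfrac{1+is}{1-is}\big)\Big)\Big]=0.$$

It is polynomial, of degree at most $2M$ in $s$ and at most one in the other unknowns. The simple zeros give distinct nondegenerate solutions. By (13), $k\le2^{O(S^2\log S)}M$. ∎
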